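# A Classification of Wise Bayesian Heuristics for Regular Scalar Signals

Claude

*Autonomous unpublished manuscript*

An agent follows a *Bayesian heuristic* when she computes the Bayesian response to her neighbors' first actions and reuses it in every later round. For exponential families with suitable non-informative priors this is DeGroot averaging, and a large group without prominent members learns the state. We determine which other signal structures allow such a group to learn.

We consider identical agents with quadratic loss, a scalar state, and conditionally i.i.d. continuous signals. The model is assumed regular: it is analytic, has monotone likelihood ratios and log-concave likelihoods, and satisfies a curvature and tail condition. Call a heuristic *wise* if it learns the state on every growing sequence of strongly connected, balanced, directed networks of bounded degree. We prove that the Bayesian heuristic is wise if, and only if, it preserves unanimous opinions and the signals form either an exponential family or, after a change of scale, a symmetric location family. In every other case there is such a sequence on which the group errs by a fixed amount with probability tending to one. If we also ask for asymptotic efficiency on rings, only DeGroot averaging remains.

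The same alternative holds for regular non-Bayesian rules defined by an estimating equation, with no assumed relation between the rule and the signal law. For these rules it gives a converse to the wisdom-of-crowds theorem of Golub and Jackson: unless both the rule and the noise are symmetric, only linear averaging in some scale can be wise.

*Key words*: social learning; Bayesian heuristics; wisdom of crowds; DeGroot model; nonlinear opinion dynamics; exponential families; location families

**1. Introduction.** Galton's crowd estimated the weight of an ox accurately because its members wrote down their guesses and someone else combined them [8]. Most groups have no such arrangement. Their members hear a few colleagues, revise their opinions, and are heard in turn. Each observation is used many times, and opinions that have already been pooled are mistaken for fresh evidence. A basic problem of social learning is to say when a large group arrives at the truth in spite of this.

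**1.1. Rational and naive learning.** Fully rational agents correct for repeated information, and under suitable conditions they learn the state on large networks [14]. Their calculations, however, are intractable in general [10]. The standard alternative is DeGroot's repeated averaging [4], which DeMarzo, Vayanos and Zwiebel [5] interpret as repeating an update that is optimal only once. Golub and Jackson [9] show that averaging unbiased signals is wise exactly when the largest individual influence vanishes. Their theorem fixes the rule and characterizes the networks.

Rahimian and Jadbabaie [19] turn the repetition of the first Bayesian update into a general model, which assigns a heuristic to every decision problem. They derive DeGroot averaging from exponential families with non-informative priors, and they emphasize how special these assumptions are. This leaves open whether the assumptions are needed for learning or only make the analysis convenient.

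**1.2. Nonlinear heuristics.** Mueller-Frank and Neri [16] study the same behavior with binary actions, and find that it leads to learning on every connected network only in highly asymmetric environments. When agents exchange entire beliefs, the update is log-linear and concentrates on the maximizers of a centrality-weighted likelihood [19, 1]. Axiomatic treatments of non-Bayesian rules [13, 17] concern agents who keep receiving signals.

The closest work on nonlinear rules with real-valued actions is by Cerreia-Vioglio, Corrao and Lanzani [2]. They study normalized, monotone, translation-invariant aggregators. They obtain wisdom for odd aggregators and symmetric errors under conditions that trade nonlinearity against connectivity, and they observe that the crowd can otherwise be biased. The use of symmetry to remove bias in this setting is theirs. We show that, in our model, it is the only alternative to linearity.

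Statistics has classical characterizations of a family by the form of its estimator [6, 7], and exponential families are known to be special for combining local estimates in one step [11]. Our hypothesis is of a different kind. It asks only that the eventual consensus of a large group be consistent.

**1.3. Our contribution.** We fix a class of networks on which DeGroot averaging is wise, and characterize the environments. Under the regularity assumptions of Section 2, Theorem 1 lists all wise Bayesian heuristics. One class conserves a quantity: a weighted average of the sufficient statistic. The other commutes with a reflection about every state. Neither translation invariance nor symmetry is assumed; in the nonlinear case both follow from wisdom. Section 3 states this result and its consequences for priors and efficiency. Section 4 gives the corresponding theorem for non-Bayesian rules and explains the method. Section 5 concludes, and the proofs are in the appendices.

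**2. The model.** There are $n\ge2$ agents on a digraph. Agent $i$ observes the set $\mathcal N_i$ and is observed by the set $\mathcal N_i^{out}$; both sets contain $i$. By a *network* we always mean a strongly connected digraph that is *balanced*: $|\mathcal N_i|=|\mathcal N_i^{out}|=:d_i$ for all $i$. Connected undirected graphs are examples. The matrix $T$ with $T_{ij}=1/d_i$ for $j\in\mathcal N_i$ has stationary distribution $\omega_i=d_i/\sum_jd_j$. With bounded degrees, every agent therefore has DeGroot influence of order $1/n$.

**2.1. Signals, actions and rewards.** The state $\theta$ lies in an open interval $\Theta$. Given $\theta$, the signals $\mathbf s_i$ are i.i.d. with density $\ell(\cdot|\theta)$ on an open interval; $\mathbf s$ denotes a generic signal. The agents share a prior density $\nu$, possibly improper, and estimate an increasing function $m(\theta)$ under quadratic loss. We record the estimate $m(x)$ as the action $x\in\Theta$.

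ASSUMPTION 1 (**Regular signal-utility structure**).

(i) *The functions $\ell,\nu,m$ are real analytic, and $\ell,\nu,m'$ are positive. Given any $d\ge1$ signals, the posterior is proper, and the posterior mean of $m$ exists and is analytic in the signals.*

(ii) *The time-zero action is an increasing analytic diffeomorphism from the signal space onto $\Theta$.*

(iii) *The score $\psi(s,\theta)=\partial_\theta\log\ell(s|\theta)$ satisfies $\psi_1>0>\psi_2$, where subscripts denote partial derivatives.*

Part (ii) ensures that every action can be read as a time-zero action, so that the heuristic below is always defined. We use it to label signals by actions, so $\mathbf a_{i,0}=\mathbf s_i\in\Theta$.

ASSUMPTION 2 (**Curvature and tails**). *There are smooth functions $u_-,u_+$ on $\Theta$, with positive derivatives, such that*

$$\frac{u_-''(a)}{u_-'(a)}\le\frac{\psi_{11}(a,x)}{\psi_1(a,x)}\le\frac{u_+''(a)}{u_+'(a)}\qquad\text{for all }a,x\in\Theta.$$

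*Moreover, $|\psi_2(a,x)|\le C(1+|u_-(a)|+|u_+(a)|)$ locally uniformly in $x$, and $u_\pm(\mathbf s)$ have moments of all orders in every state.*

The displayed condition says that $\psi(\cdot,x)$ is a concave function of $u_+$ and a convex function of $u_-$. In an exponential family, both can be the sufficient statistic. For a location family with bounded $\psi_{11}/\psi_1$ and Gaussian or lighter tails, one can take $u_\pm(a)=\pm e^{\pm\lambda a}$ with $\lambda$ large.

**2.2. Aggregation heuristics and wisdom.** An agent who sees time-zero actions $a_1,\dots,a_d$, her own included, takes the action $f_d(a)$ defined by

$$m(f_d(a))=\frac{\int m(\vartheta)\prod_j\ell(a_j|\vartheta)\,\nu(\vartheta)\,d\vartheta}{\int\prod_j\ell(a_j|\vartheta)\,\nu(\vartheta)\,d\vartheta}.\tag{1}$$

The *Bayesian heuristic* of [19] uses this map at all times:

$$\mathbf a_{i,t+1}=f_{d_i}(\mathbf a_{j,t}:j\in\mathcal N_i).\tag{2}$$

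The long-run error of the group is $\mathbf e=\limsup_{t\to\infty}\max_i|\mathbf a_{i,t}-\theta|$. A rule is **wise** if $\mathbf e\to0$ in probability, in every state and along every sequence of networks with bounded degrees and $n\to\infty$. It is **systematically wrong** if $\mathbb P(\mathbf e\ge\delta)\to1$ for some state, some $\delta>0$ and some such sequence.

**3. Wise heuristics, DeGroot updating and symmetry.** We call the prior *neutral* if unanimity is preserved: $f_d(a,\dots,a)=a$ for all $a$ and $d$. The signals form an *exponential family* if

$$\log\ell(a|\theta)=\eta(\theta)\xi(a)-\gamma(\theta)+h(a).$$

They form a *symmetric location family* if increasing analytic diffeomorphisms of the state and signal spaces onto $\mathbb R$ turn the density into $p(a-\theta)$, with $p$ even.

THEOREM 1 (**Classification of wise Bayesian heuristics**). *Under Assumptions 1 and 2, the Bayesian heuristic is wise if, and only if, the prior is neutral and one of the following holds.*

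(i) *The signals form an exponential family. The heuristic is then DeGroot averaging of the sufficient statistic: $\xi(f_d(a))=\frac1d\sum_j\xi(a_j)$.*

(ii) *The signals form a symmetric location family. The heuristic then commutes with all translations and reflections of the location scale.*

*In every other case the heuristic is systematically wrong.*

EXAMPLE 1 (**Linear wisdom**). Gaussian signals with a flat prior and $m(\theta)=\theta$ give arithmetic averaging, as in [19]. So do exponentially distributed signals when $m$ is their mean and the prior is flat in the natural parameter. In the second case the noise is skewed.

EXAMPLE 2 (**Nonlinear wisdom**). Let $\ell(a|\theta)=p(a-\theta)$ with $p(v)\propto e^{-v^2/2-v^4/4}$, and let $\nu=1$ and $m(\theta)=\theta$. The heuristic is Pitman's estimator [18]. The family is not exponential, but the heuristic is wise, however poorly connected the networks are.

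EXAMPLE 3 (**Consensus without wisdom**). Let $B(v)=e^v-1-v$, and take the location family with $p\propto e^{-B-B^2}$. Let $m(\theta)=e^\theta$ and $\nu(\theta)=e^{-\theta}$. The prior is neutral, because

$$\int(e^\theta-e^a)\,p(a-\theta)^d\,e^{-\theta}d\theta\ \propto\ \int B'(v)\,e^{-d(B(v)+B(v)^2)}dv=0.$$

The score is $\chi(a-\theta)$ with $\chi=B'(1+2B)$. Here $\chi'>0$, and $\chi''/\chi'$ is bounded and nonconstant. So the assumptions hold and the family is not exponential. A symmetric location scale $\varphi$ would have to satisfy $\varphi''/\varphi'=\chi''(0)/\chi'(0)=1$, and no such function maps onto $\mathbb R$. These agents always reach a consensus (Lemma 2), but they are systematically wrong.

**3.1. Priors and efficiency.** Neutrality rules out ordinary prior information.

COROLLARY 1 (**Proper priors**). *Under Assumptions 1 and 2, if $\nu$ is a probability density and $\int|m|\nu<\infty$, then the Bayesian heuristic is systematically wrong.*

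Call a rule *efficient on rings* if, on directed rings and in every state, its consensus $\mathbf a_\infty$ satisfies $\sqrt n(\mathbf a_\infty-\theta)\Rightarrow N(0,1/I(\theta))$. Here $I$ is the Fisher information of one signal.

COROLLARY 2 (**A characterization of DeGroot updating**). *Under Assumptions 1 and 2, a Bayesian heuristic is both wise and efficient on rings if, and only if, the prior is neutral and the signals form an exponential family.*

Thus the exponential family structure, which [19] assumes, is forced by the requirement that naive agents aggregate their information well.

**4. Score rules.** The classification does not depend on the agents' having a correct model. Let $\psi$ be any analytic function on $\Theta^2$ with $\psi_1>0>\psi_2$ and $\psi(a,a)=0$. Its *score rule* is the dynamics (2) with $f_d$ defined by

$$\sum_{j=1}^d\psi(a_j,f_d(a))=0.\tag{3}$$

These maps are M-estimators, also known as deviation means [3]. In state $\theta$, we now allow the initial actions $\mathbf s_i$ to be i.i.d. from any law on $\Theta$ that is not a point mass.

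THEOREM 2 (**A converse to the wisdom of crowds**). *Under Assumption 2, a score rule is wise if, and only if, there are an analytic function $\varphi$ with $\varphi'>0$ and a positive function $b$ such that one of the following holds.*

(i) *$\psi(a,x)=b(x)(\varphi(a)-\varphi(x))$, and $\mathbb E\varphi(\mathbf s)=\varphi(\theta)$ in every state.*

(ii) *$\psi(a,x)=b(x)\chi(\varphi(a)-\varphi(x))$ with $\chi$ odd, and $\varphi(\mathbf s)$ is symmetric about $\varphi(\theta)$ in every state.*

*In every other case the rule is systematically wrong.*

In particular, a nonlinear rule cannot be tuned to offset skewed noise on all networks, even if the noise law is known.

COROLLARY 3 (**Repeated maximum likelihood**). *Let $\ell$ be positive and analytic, and let agents use maximum likelihood in place of (1). Suppose that Assumptions 1(ii), 1(iii) and 2 hold, with the one-signal estimate as the time-zero action. The rule is wise if, and only if, the signals form an exponential family or a symmetric location family.*

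These agents ignore correlations, unlike the Gaussian maximum likelihood agents of [15].

**4.1. An algebra of mergers.** The difficulty in proving necessity is that wisdom concerns only a double limit, first in time and then in size, of a dynamics with no closed form. We extract exact identities from it in three steps.

First, we build large communities around a few hubs. The consensus of a community stays random, because it depends on the signals of its hubs. Many copies of one community form a bounded-degree network, so wisdom constrains the law of this consensus.

Second, we join communities by weak links. Each reaches its own consensus, and these values then combine through an ordinary differential equation. We call the resulting map a *merger*. The class of attainable laws is closed under mergers.

Third, we find a scale in which every attainable law has mean zero. Applying mergers to small independent inputs then gives identities between moments. Unless the rule is linear, these force all odd moments to vanish and all mergers to be odd. This yields a reflection about each state, and reflections generate translations.

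**5. Conclusions.** For regular scalar models, a Bayesian heuristic is wise only through conservation or symmetry, and only the first is compatible with efficiency on rings. The failure in all other cases differs from the one caused by prominent agents [9, 19]. It is a bias that persists as the group grows, although all degrees stay bounded.

The degree bound in our counterexamples depends on the model, and the networks are balanced but may be directed. We do not know whether wisdom on undirected networks alone forces the same classification. Vector-valued states and heterogeneous agents also remain open.

## Appendix A: Preliminaries.

A *rule* is a Bayesian heuristic or a score rule, under the assumptions of its theorem. Each $f_d$ is symmetric, analytic and strictly increasing in each argument. For (1), monotonicity holds because raising $a_j$ multiplies the posterior by a strictly increasing function.

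LEMMA 1 (**Large neighborhoods**). *Fix a compact $B\subset\Theta$, points $z<z'$ and $\delta>0$. For all large $d$, if $a_1\in B$ and $\sum_{j\ge2}\psi(a_j,z')\ge\delta d$, then $f_d(a)>z$. The mirror statement also holds.*

*Proof.* This is immediate for (3). For (1), $f_d(a)-z$ has the sign of

$$\int(m(\vartheta)-m(z))\exp\Big(\int_z^\vartheta\sum_j\psi(a_j,x)\,dx\Big)\nu(\vartheta)\,d\vartheta.$$

For $x\le z'$ we have $\sum_{j\ge2}\psi(a_j,x)\ge\delta d$. On $\vartheta<z$, the exponential is therefore at most $\ell(\min B|\vartheta)/\ell(\min B|z)$, so the negative part is bounded. The contribution of $((z+z')/2,z')$ tends to infinity. $\square$

Suppose that $f_d(\theta,\dots,\theta)\ne\theta$ for some $\theta$ and $d$. On the networks $\mathcal N_i=\{i,\dots,i+d-1\}\bmod n$, continuity prevents two consecutive profiles from both lying in a small fixed neighborhood of $\theta$. The rule is then systematically wrong. **From now on we assume neutrality**, which is automatic for score rules.

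Lemma 1 then implies $\psi(a,a)=0$. Also, $f_d(a)$ lies between the extreme coordinates of $a$, and its partial derivatives equal $1/d$ on the diagonal.

LEMMA 2 (**Envelopes and consensus**). *We have*

$$u_+(f_d(a))\le\tfrac1d\textstyle\sum_ju_+(a_j),\qquad u_-(f_d(a))\ge\tfrac1d\sum_ju_-(a_j).\tag{4}$$

*On every network the actions converge to a consensus $\mathbf a_\infty$. For every $t$, $u_+(\mathbf a_\infty)\le\sum_i\omega_iu_+(\mathbf a_{i,t})$, and the reverse inequality holds for $u_-$.*

*Proof.* Let $u_+(z)$ be the average of the $u_+(a_j)$. Concavity gives $\sum_j\psi(a_j,x)\le d\,\psi(z,x)$ for every $x$. For a score rule, put $x=z$ to get $f_d(a)\le z$. For a Bayesian heuristic, the likelihood ratio of $a$ to $(z,\dots,z)$ is nonincreasing in the state, so $f_d(a)\le f_d(z,\dots,z)=z$. The other inequality is symmetric.

Now let $y(t)$ be any bounded sequence with $y(t+1)\le Py(t)$, where $P$ is a primitive stochastic matrix. Its stationary average is nonincreasing, so the nonnegative defects $Py(t)-y(t+1)$ are summable. Expanding the recursion shows that $y(t)$ converges to a constant vector. Apply this to $y_i(t)=u_+(\mathbf a_{i,t})$ and $P=T$, and likewise to $-u_-$. $\square$

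*Normalization.* Fix the true state $\theta$, and normalize $u_\pm(\theta)=0$ and $u_\pm'(\theta)=1$. Since $u_+'/u_-'$ is nondecreasing, $u_-\le u_+$.

We may assume that $u_+\to\infty$ at the right end of $\Theta$. If instead it has a finite supremum, choose positive $c_j$ increasing to that supremum with $\mathbb P(u_+(\mathbf s)>c_j)\le2^{-j}$. Replace $u_+$ by $u_++\sum_jG_j(u_+)$, where $G_j$ is smooth, convex and nondecreasing, vanishes below $c_j$, and equals one at the supremum. Assumption 2 is preserved. Similarly, assume $u_-\to-\infty$ at the left end.

Then $V=\max(u_+,-u_-)$ has compact sublevel sets, vanishes only at $\theta$, and dominates $|u_\pm|$. By (4),

$$V(f_d(a))\le\tfrac1d\textstyle\sum_jV(a_j),\qquad\|V(\mathbf a_{i,t})\|_r\le\|V(\mathbf s)\|_r\quad(r\ge1).\tag{5}$$

*Scales.* Every scale below is normalized to have value $0$ and derivative $1$ at $\theta$. We transport $\psi$ to a new scale as a function, and in each scale put

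$$J(z,x)=\psi(z,x)/\psi_1(x,x).$$

Thus $J(x,x)=0$ and $J_1(x,x)=1$, and $J(z,x)$ transforms as a tangent vector at $x$. Concavity and convexity give

$$u_+'(x)J(z,x)\le u_+(z)-u_+(x),\qquad u_-'(x)J(z,x)\ge u_-(z)-u_-(x).\tag{6}$$

LEMMA 3. *Let $L$ be positive and bounded, let $L\sigma$ be integrable, and suppose $\int L^r\sigma=0$ for all integers $r\ge1$. Then the image of the signed measure $L\sigma\,d\vartheta$ under $L$ is zero. If $\sigma$ is integrable, then $\int\sigma=0$.*

*Proof.* The image has bounded support and all its moments vanish. For the last claim, integrate $1/x$ against it. $\square$

## Appendix B: Proof of sufficiency in Theorems 1 and 2.

**Exponential families.** The posterior depends only on $\sum_j\xi(a_j)$, so neutrality gives the averaging formula. From $\psi(\theta,\theta)=0$ we get $\xi(\theta)=\gamma'(\theta)/\eta'(\theta)=\mathbb E\xi(\mathbf s)$. Since $\xi(\mathbf a_\infty)=\sum_i\omega_i\xi(\mathbf s_i)$, Chebyshev's inequality proves wisdom, as in [9]. The same argument applies to Theorem 2(i).

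**Symmetric location families give symmetric rules.** Since $\psi(a,a)=0$, the changes of scale for the state and the signal coincide. Work in that scale, where $p(v)$ strictly decreases in $|v|$. Neutrality says that

$$\int(m(z+v)-m(z))\,\nu(z+v)\,p(v)^d\,dv=0\qquad(d\ge1).$$

By Lemma 3, $(m(z+v)-m(z))\nu(z+v)$ is odd in $v$. Its second and fourth derivatives at $v=0$ give $(m\nu)''=m\nu''$ and $(m\nu)^{(4)}=m\nu^{(4)}$.

By the first identity, $\nu$ and $m\nu$ both solve $y''=Qy$, where $Q=\nu''/\nu$. Every solution satisfies $y^{(4)}=(Q''+Q^2)y+2Q'y'$. The second identity therefore gives $Q'm'\nu=0$, so $Q$ is constant. Consequently

$$(m(\vartheta)-m(z))\nu(\vartheta)=m'(z)\nu(z)\,y_0(\vartheta-z),$$

where $y_0$ is the odd solution with $y_0'(0)=1$. Hence $f_d(a)$ is the unique $z$ with $\int y_0(\vartheta-z)\prod_jp(a_j-\vartheta)d\vartheta=0$. This equation is preserved by translations and reflections.

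**Symmetric rules are wise.** In part (ii) of either theorem we now have a scale, with $\theta=0$, in which every $\mathbf a_{i,t}$ has a symmetric law. Let the degrees be at most $D$.

First, $\max_{ij}[T^N]_{ij}\to0$ as $N,n\to\infty$, uniformly over such networks. To see this, put $v_t(j)=[T^t]_{ij}/d_j$. By balance, $v_{t+1}(j)$ is the average of $v_t$ over $\mathcal N_j^{out}$. So $\max v_t$ is nonincreasing, and

$$\sum_jd_jv_t(j)^2-\sum_jd_jv_{t+1}(j)^2=\sum_j\sum_{l\in\mathcal N_j^{out}}(v_t(l)-v_{t+1}(j))^2.$$

The left sides sum to at most one. Because of the self-loops, at some $t<N$ all differences of $v_t$ across edges are at most $\sqrt{2/N}$. Summing over a connected set of $k\le n$ vertices that contains the maximizer gives $\max v_N\le1/k+k\sqrt{2/N}$. This proves the claim.

Next, take a smooth, odd, nondecreasing $\zeta$ with $|\zeta|\le1$ and $\zeta'(0)>0$, whose derivative vanishes outside a compact interval $B$. Let $B'$ be a compact interval containing $B$ in its interior. For a profile $a$ of length at most $D$, let $L$ be the length of $[\min a,\max a]\cap B'$. Then

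$$\big|\zeta(f_d(a))-\tfrac1d\textstyle\sum_j\zeta(a_j)\big|\le CL^2.\tag{7}$$

Indeed, the left side vanishes if $[\min a,\max a]$ misses $B$, and Taylor's theorem applies if that interval lies in $B'$. In the remaining case $L$ is bounded below.

Let $G(u)=\log(1+e^u)$, and let $[\alpha,\beta]$ be the interval spanned by the $u_+(a_j)$. By (4) and the integral form of the remainder in Jensen's inequality,

$$\tfrac1d\sum_jG(u_+(a_j))-G(u_+(f_d(a)))\ge\frac1D\int_\alpha^\beta G''(v)\min(v-\alpha,\beta-v)\,dv\ge cL^2.$$

Write $\|\mathbf y\|=\sum_i\omega_i\mathbb E|\mathbf y_i|$. Combining the last display with (7) and telescoping gives

$$\sum_{t\ge0}\|\zeta(\mathbf a_{t+1})-T\zeta(\mathbf a_t)\|\le C,\tag{8}$$

with $C$ independent of the network.

Each $\zeta(\mathbf a_{j,t})$ has mean zero and is independent of all but at most $D^{2t}$ of these variables. Hence $\|T^N\zeta(\mathbf a_t)\|^2\le D^{2t}\max_{ij}[T^N]_{ij}$. Given $k$, we can therefore choose $t_0<\dots<t_k$ such that $\|T^{t_{l+1}-t_l}\zeta(\mathbf a_{t_l})\|\le1/k$ for all $l<k$ and all large $n$.

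One of these $k$ time intervals contributes at most $C/k$ to (8). Since $T$ does not increase the norm, $\|\zeta(\mathbf a_t)\|\le(C+1)/k$ at the end $t$ of that interval. By the moment bound (5), $\|V(\mathbf a_t)\|$ is then arbitrarily small when $k$ is large. Lemma 2 gives $\mathbb EV(\mathbf a_\infty)\le\|V(\mathbf a_t)\|$, which proves wisdom. $\square$

## Appendix C: Communities and their mergers.

In this appendix and the next, **assume that the rule is not systematically wrong**.

Fix $\theta$ and use the smooth scale $(u_++u_-)/2$, which maps $\Theta$ onto $\mathbb R$. In this scale $u_+$ is convex, $u_-$ is concave, both are $2$-Lipschitz, and $|x|\le V(x)\le2|x|$. For $x$ in a compact set and all $z$, Assumption 2 gives

$$\psi_1(z,x)\le C,\qquad|\psi_2(z,x)|\le C(1+|z|),\qquad J(z,x)=z-x+O((z-x)^2).\tag{9}$$

Write $\operatorname{osc}a=\max a-\min a$. If one coordinate of $a$ lies in a fixed compact set, then

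$$f_d(a)=\tfrac1d\textstyle\sum_ja_j+O((\operatorname{osc}a)^2).\tag{10}$$

Both expansions follow from Taylor's theorem for differences at most one, and from the linear bounds otherwise.

LEMMA 4 (**Followers**). *For $k\ge1$ and a compact interval $B$, there are $\delta>0$ and $q<1$ with the following property. For $h\in B^k$ with $\operatorname{osc}h\le\delta$, there is a point $g_k(h)\in[\min h,\max h]$ such that*

$$|f_{k+1}(z,h)-g_k(h)|\le q\,|z-g_k(h)|\qquad\text{for all }z.$$

*The function $g_k$ is symmetric and smooth, and it is analytic in analytic scales.*

*Proof.* Choose $\delta$ so that $\partial_zf_{k+1}(z,h)\le3/4$ whenever $|z-h_1|\le2\delta$ and $\operatorname{osc}h\le\delta$. The intermediate value and implicit function theorems give the fixed point $g=g_k(h)$, and the inequality holds for these $z$.

For $z>h_1+2\delta$, put $f=f_{k+1}(z,h)\ge g$. By (4),

$$2(z-f)\ge u_+(z)-u_+(f)\ge\tfrac12\big(u_+(z)-u_+(\max h)\big)\ge\tfrac14u_+'(\min B)\,(z-g).$$

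The case $z<h_1-2\delta$ is symmetric. $\square$

**Communities.** A *community* consists of finitely many hubs $i$ and finitely many types $\tau$ of relay. A type has a rational weight $w_\tau>0$. It observes a set $I_\tau$ of hubs and is observed by a set $O_\tau$ of hubs, with $|I_\tau|=|O_\tau|=k_\tau\ge1$. We require that this digraph be strongly connected and that

$$\sum_{\tau:\,i\in O_\tau}w_\tau=\sum_{\tau:\,i\in I_\tau}w_\tau=:W_i\qquad\text{for every hub }i.$$

The hubs start from independent signals $h_i(0)$. A representative relay of type $\tau$ starts from an independent signal $Z_\tau(0)$. Let $\mathbb E'$ denote expectation over the relay's signal, with the hubs' signals fixed. The dynamics is

$$Z_\tau(t+1)=f_{k_\tau+1}(Z_\tau(t),h_{I_\tau}(t)),\qquad\sum_{\tau:\,i\in O_\tau}w_\tau\,\mathbb E'\psi(Z_\tau(t),h_i(t+1))=0.\tag{11}$$

The last sum is continuous and strictly decreasing in $h_i(t+1)$. By Jensen's inequality, it has a root between the $u_-$-mean and the $u_+$-mean of the observed relays.

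Define a stochastic matrix $P$ on hubs and types. Hub $i$ moves to each type that it observes with probability $w_\tau/W_i$. Type $\tau$ moves uniformly on $\{\tau\}\cup I_\tau$. This matrix is primitive, with stationary weights $W_i$ and $(k_\tau+1)w_\tau$. We scale $w$ so that these weights sum to one.

The vector $y^+(t)=(u_+(h_i(t)),\mathbb E'u_+(Z_\tau(t)))$ satisfies $y^+(t+1)\le Py^+(t)$. So do the vectors formed from $-u_-$ and from $V$. Hence the hubs stay in a compact set and, as in Lemma 2, converge to a common value $X$. The stationary average of $y^+(t)$ decreases to $u_+(X)$, and

$$\|V(X)\|_r\le\|V(\mathbf s)\|_r\qquad(r\ge1).\tag{12}$$

Let $\mathcal C$ be the weak closure of the laws of these consensus values. It is weakly compact, and (12) holds throughout it. We write $X\in\mathcal C$ when the law of $X$ belongs to $\mathcal C$.

LEMMA 5 (**The constraint imposed by learning**). *Every $X\in\mathcal C$ satisfies $\mathbb Eu_-(X)\le0\le\mathbb Eu_+(X)$.*

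*Proof.* By (12), it suffices to treat communities. Suppose $\mathbb Eu_+(X)<0$; the other case is symmetric. Then the stationary average of $y^+(t_0)$ has negative expectation for some $t_0$.

Form a network from the hubs and $Kw_\tau$ relays of each type, where $K$ clears the denominators. Take $N$ copies. Choose one link on which a hub observes a relay, and in each copy redirect it to the corresponding relay of the next copy, cyclically. All degrees are preserved. Every link of a balanced digraph lies on a cycle, so the result is connected, and hence strongly connected. For large $N$, the law of one copy up to time $t_0$ does not depend on $N$.

As $K\to\infty$, the hub actions in a copy converge in probability to (11), at each $t\le t_0$. Suppose this holds up to time $t$. A relay's action is a continuous nondecreasing function of her own signal and the past hub actions in her copy. Bracket those past actions by their limits plus and minus a small constant, and apply the law of large numbers given the hubs' signals. For every $x$, this shows that

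$$K^{-1}\sum_{j\in\mathcal N_i\setminus\{i\}}\psi(\mathbf a_{j,t},x)\longrightarrow\sum_{\tau:\,i\in O_\tau}w_\tau\mathbb E'\psi(Z_\tau(t),x).$$

The redirected term is negligible by (5). Lemma 1 now gives convergence at time $t+1$.

By (5), the expectation of $\sum_j\omega_ju_+(\mathbf a_{j,t_0})$ also converges, so it is negative for some fixed $K$. Now let $N\to\infty$. The degrees are bounded, and at time $t_0$ the copies have finite range of dependence. The sum therefore converges in probability to a negative constant. It bounds $u_+(\mathbf a_\infty)$ from above, so the rule is systematically wrong, a contradiction. $\square$

**Mergers.** Consider the following systems in $x_1,\dots,x_k$:

$$\dot x_\alpha=J(x_{\alpha+1},x_\alpha)\quad(\text{indices mod }k),\qquad\qquad\dot x_\alpha=J(g_k(x),x_\alpha).\tag{13}$$

Neither system depends on the scale, and in both the interval $[\min x,\max x]$ can only shrink.

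The first system is cooperative, since $J_1>0$. By (6) and the continuous-time form of the argument in Lemma 2, it converges from every initial point to a consensus $M_k(x)$. We call $M_k$ the *ring merger*. It is nondecreasing and satisfies (4). It is continuous because the intervals are nested.

We use the second system only on a small open cube around $0$, and call its limit $\widetilde M_k(x)$ the *mediated merger*.

In an analytic scale, the linearization of either system at $0$ conserves the mean and contracts deviations from it. The vector field vanishes on the diagonal. For small complex initial data, the deviations therefore decay exponentially and the flow converges uniformly. So both mergers are analytic near $0$, with linear part $\frac1k\sum_\alpha x_\alpha$.

LEMMA 6 (**Closure under mergers**). *Let $M$ be a merger, and let $X_1,\dots,X_k\in\mathcal C$ be independent. On an extension of the probability space there is $Y\in\mathcal C$ such that $Y=M(X_1,\dots,X_k)$ whenever the inputs lie in the domain of $M$.*

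*Proof.* First let the $X_\alpha$ come from disjoint communities, and choose a hub $i_\alpha$ in each. Add new types with a small rational weight $\epsilon$. For the ring merger, add for each $\alpha$ a type with $I=\{i_{\alpha+1}\}$ and $O=\{i_\alpha\}$. For the mediated merger, add one type with $I=O=\{i_1,\dots,i_k\}$. Up to normalization this is a community; let $Y_\epsilon$ be its consensus. Fix hub signals for which $(X_1,\dots,X_k)$ is in the domain of $M$. We show that $Y_\epsilon\to M(X_1,\dots,X_k)$.

Let $y^\alpha=(h_i,\mathbb E'Z_\tau)$ list the original hubs and types of community $\alpha$. Let $P^\alpha$ be its original matrix, and let $x_\alpha$ be the stationary average of $y^\alpha$. Choose a norm $\|\cdot\|_\alpha$ on vectors modulo constants in which $P^\alpha$ is a strict contraction. Put

$$A=\sum_\alpha\|y^\alpha\|_\alpha,\qquad\sigma=\sum_\tau\big(\mathbb E'|Z_\tau-g_{k_\tau}(h_{I_\tau})|^2\big)^{1/2},$$

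where the second sum includes the new types.

For $\epsilon=0$ the hubs converge, so Lemma 4 gives $A(t)+\sigma(t)\to0$. At a fixed time, (11) is continuous in $\epsilon$. Thus, given a small $\eta>0$, we can choose $t_0$ so that $A(t_0)+\sigma(t_0)\le\eta$ and $|x_\alpha(t_0)-X_\alpha|\le\eta$ for all small $\epsilon$.

The hubs stay in a compact set independent of $\epsilon$. In the mediated case they stay near $0$ after $t_0$, because the largest coordinate of the vector formed from $V$ never increases. So Lemma 4 applies to every type for as long as $A$ is small. The constants below do not depend on $\eta$ or $\epsilon$.

The envelope inequalities give $|h_i(t+1)-x_\alpha(t)|\le C(A+\sigma+\epsilon)$ for each hub $i$ of community $\alpha$. Let $Z^\alpha$ be the new relay observed by $i_\alpha$, and put $R=(A+\sigma+\epsilon)^2$. By (9),

$$W_ih_i(t+1)=\sum_{\tau\text{ original}:\,i\in O_\tau}w_\tau\mathbb E'Z_\tau(t)+\epsilon\,\mathbb 1_{i=i_\alpha}\mathbb E'J(Z^\alpha(t),h_i(t+1))+O(R).\tag{14}$$

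By (10), the relay coordinates of $y^\alpha(t+1)$ agree with those of $P^\alpha y^\alpha(t)$ up to $O(R)$. In particular, the hubs move by $O(A+R+\epsilon)$ in one step. With Lemma 4 we obtain, for some $q<1$,

$$A(t+1)\le qA+C(R+\epsilon),\qquad\sigma(t+1)\le q\sigma+C(A+R+\epsilon).$$

For a small fixed $c>0$, the quantity $S=A+c\sigma$ therefore satisfies $S(t+1)\le q'S+CS^2+C\epsilon$ with $q'<1$. By induction, for some $\rho<1$,

$$A(t)+\sigma(t)\le C(\eta\rho^{\,t-t_0}+\epsilon)\qquad(t\ge t_0).\tag{15}$$

Let $F$ be the relevant vector field in (13). By (9), the coefficient of $\epsilon$ in (14), for $i=i_\alpha$, is $F_\alpha(x(t))+O(A+\sigma+\epsilon)$. Taking stationary averages gives

$$x(t+1)=x(t)+\epsilon F(x(t))+O(R).$$

Over $\lfloor L/\epsilon\rfloor$ steps, the errors sum to $O(\eta^2+L\epsilon)$. By Gronwall's inequality, the endpoint is within $C_L(\eta+\epsilon)$ of the time-$L$ solution of (13) started at $(X_1,\dots,X_k)$.

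Choose $L$ large, then $\eta$ small, then $\epsilon$ small. At the endpoint all hubs, and all relays in mean square, are arbitrarily close to $M(X_1,\dots,X_k)$. The envelope inequalities force $Y_\epsilon$ to be close as well.

A subsequential weak limit of $(X_1,\dots,X_k,Y_\epsilon)$ now gives the lemma for communities. A second weak limit gives it for all of $\mathcal C$, since $\mathcal C$ is compact and $M$ is continuous on its open domain. $\square$

The *star* is the community with one hub and one type.

LEMMA 7. *The class $\mathcal C$ contains the constant $0$ and a nonconstant variable.*

*Proof.* Take $X_0\in\mathcal C$, and let $X_{j+1}=M_2(X_j,X_j')$, where $X_j'$ is an independent copy of $X_j$. Put $U=u_+(X_j)$, $U'=u_+(X_j')$ and $G(u)=\log(1+e^u)$. By (4) for $M_2$, the nonnegative quantity $\mathbb EG(u_+(X_j))$ decreases at each step by at least

$$\mathbb E\big[\tfrac12G(U)+\tfrac12G(U')-G(\tfrac12U+\tfrac12U')\big].$$

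This gap must tend to zero. By strict convexity, every weak limit point of $X_j$ is constant. Lemma 5 shows that the constant is $0$.

For the second claim, we show that the consensus of the star is strictly increasing in the hub's signal. Suppose that two trajectories $(h,Z)$ and $(\hat h,\hat Z)$, with $h(0)<\hat h(0)$, have the same limit $x$. Put $\Delta_t=\hat h(t)-h(t)$ and $D_t=\hat Z(t)-Z(t)$. Both are nonnegative, and $\Delta_t>0$ for $t\ge2$.

The estimate (15), with $\epsilon=0$, shows that both trajectories converge exponentially in mean square. Hence

$$r_t=\min\{1,\ C(|Z(t)-x|+|\hat Z(t)-x|+\rho^t)\}$$

satisfies $\mathbb E'r_t=O(\rho^t)$. For $C$ large, the mean value theorem applied to (11) gives

$$D_{t+1}\ge\tfrac12(1-r_t)(D_t+\Delta_t),\qquad(1+O(\rho^t))\Delta_{t+1}\ge\mathbb E'[(1-r_t)D_t].$$

The second inequality uses $\psi_2(x,x)=-\psi_1(x,x)$ and the bound on $\psi_2$ in (9). Iterating the first inequality, we get for large $t$ and some $\rho_1<1$

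$$\Delta_{t+1}\ge(1-O(\rho^t))\sum_{t/2\le j<t}2^{j-t}\Big(1-\sum_{l\ge j}\mathbb E'r_l\Big)\Delta_j\ \ge\ (1-O(\rho_1^t))\min_{2\le j\le t}\Delta_j.$$

The factors have a positive infinite product. So $\inf_{t\ge2}\Delta_t>0$, a contradiction. $\square$

## Appendix D: Proof of necessity in Theorems 1 and 2.

Define the *normal scale* $\varphi$ by $\varphi''(x)/\varphi'(x)=\psi_{11}(x,x)/\psi_1(x,x)$. It is analytic and, up to affine maps, does not depend on the state. In this scale $J(y,x)=y-x+O((y-x)^3)$.

Suppose first that $J(y,x)\equiv y-x$. Then $\psi(a,x)=b(x)(\varphi(a)-\varphi(x))$ in the original scale. For a Bayesian heuristic, integration in $x$ shows that the family is exponential. A score rule is DeGroot averaging of $\varphi$, so the law of large numbers forces $\mathbb E\varphi(\mathbf s)=\varphi(\theta)$. This is case (i) of each theorem.

Otherwise, analyticity gives an integer $e\ge3$ and a function $\beta\not\equiv0$ such that

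$$J(y,x)=y-x+\beta(x)(y-x)^e+O((y-x)^{e+1}).\tag{16}$$

Fix a state $\theta$ with $\beta(\theta)\ne0$, and place it at $0$.

**Step 1: a scale in which all attainable laws are centered.** The map $H(x)=M_2(x,0)$ preserves $\mathcal C$, by Lemmas 6 and 7. It satisfies $H'(0)=1/2$ and $V(H(x))\le V(x)/2$.

Koenigs' theorem [12, Theorem 8.2] says that an analytic map with a fixed point of multiplier $1/2$ is locally analytically conjugate to multiplication by $1/2$. The conjugacy is $\kappa=\lim_j2^jH^j$, where $H^j$ is the $j$th iterate. Since $H^j(x)\to0$ for every $x$, this limit exists everywhere and is nondecreasing. It satisfies $\kappa'(0)=1$ and $\kappa\circ H=\kappa/2$. By (4) for $M_2$,

$$u_-\le2^ju_-\circ H^j\le2^ju_+\circ H^j\le u_+,$$

and both middle terms converge to $\kappa$. Lemma 5 and dominated convergence give $\mathbb E\kappa(X)=0$ for all $X\in\mathcal C$. Also $|\kappa|\le V$, so all moments are finite. Define

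$$\mathcal R=\{r\in\mathbb N:\ \mathbb E\kappa(X)^r=0\text{ for all }X\in\mathcal C\}.$$

Then $1\in\mathcal R$. Since $\kappa$ vanishes only at $0$, Lemma 7 shows that $\mathcal R$ contains no even number.

**Step 2: mergers constrain moments.** We claim the following.

> $(\ast)$ *Write a merger $M$ near $0$ in the scale $\kappa$, and let $r\in\mathcal R$. Every monomial that occurs in the Taylor series of the power $M(x)^r$ has at least one exponent in $\mathcal R$.*

Suppose that $\prod_\alpha x_\alpha^{j_\alpha}$ occurs, with total degree $j$, and that no $j_\alpha$ is in $\mathcal R$. Choose independent $X_\alpha\in\mathcal C$ with $\mathbb E\kappa(X_\alpha)^{j_\alpha}\ne0$. By iterating $H$, we can multiply $\kappa(X_\alpha)$ by $\epsilon\lambda_\alpha$, for any $\epsilon,\lambda_\alpha\in\{1,\frac12,\frac14,\dots\}$. Apply Lemma 6 to these inputs. The output satisfies $\mathbb E\kappa(Y)^r=0$.

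By (12), the inputs leave a fixed neighborhood of $0$ with probability smaller than every power of $\epsilon$, while all moments of $\kappa(Y)$ stay bounded. Taylor's theorem therefore gives

$$\sum_{l\le j}\epsilon^lQ_l(\lambda)=O(\epsilon^{j+1}),$$

where $Q_l(\lambda)$ is the expectation of the degree-$l$ part of $M^r$ at $(\lambda_\alpha\kappa(X_\alpha))_\alpha$. So $Q_j$ vanishes on an infinite product grid, and hence identically. But its coefficient of $\prod_\alpha\lambda_\alpha^{j_\alpha}$ is nonzero. This proves $(\ast)$.

**Step 3: all odd moments vanish.** Let $D_\alpha(t)$ be the differences $x_{\alpha+1}(t)-x_\alpha(t)$ along the linear flow $\dot x_\alpha=x_{\alpha+1}-x_\alpha$. Integrating the drift of the mean in (13) and using (16) gives, in the normal scale,

$$M_k(x)=\frac1k\sum_\alpha x_\alpha+\frac{\beta(0)}k\int_0^\infty\sum_\alpha D_\alpha(t)^e\,dt+O(|x|^{e+1}).\tag{17}$$

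Suppose that $e$ is even, so $e\ge4$. The degree-$e$ term of $M_2$ is $c(x_1-x_2)^e$, where $c=\beta(0)/(2e)$. The equation $\kappa\circ H=\kappa/2$ gives $\kappa(x)=x+c'x^e+O(x^{e+1})$, where $c'=c/(2^{-1}-2^{-e})$. In the scale $\kappa$, the coefficient of $x_1^2x_2^{e-2}$ in $M_2$ is then $\binom e2(c+2^{-e}c')\ne0$. Both exponents are even, contradicting $(\ast)$ with $r=1$.

So $e$ is odd. The integral in (17) vanishes for $k=2$, and therefore $\kappa(x)=x+O(x^{e+1})$. For $k=3$ and the initial point $(1,0,0)$,

$$D_\alpha(t)=\tfrac2{\sqrt3}\,e^{-3t/2}\sin\Big(\tfrac{\sqrt3}2t+\tfrac{2\pi}3(\alpha-2)\Big).$$

If three numbers sum to zero, the sum of their $e$th powers has the sign of their product, for odd $e\ge3$. Thus $\sum_{l=0}^2\sin^e(v+2\pi l/3)$ is negative on $(0,\pi/3)$. It is negated by the shift $v\mapsto v+\pi/3$. The integral in (17) is therefore an alternating geometric series with nonzero sum.

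It follows that, also in the scale $\kappa$,

$$M_3(x,0,0)=x/3+c''x^e+O(x^{e+1}),\qquad c''\ne0.$$

If $r\in\mathcal R$, then $x_1^{r+e-1}$ occurs in $M_3(x)^r$, so $r+e-1\in\mathcal R$. If also $r\ge3$, then $x_1^{r-2}x_2^2$ occurs in $M_2(x)^r$, so $r-2\in\mathcal R$. Hence $\mathcal R$ consists of all odd positive integers.

**Step 4: every merger is odd near $0$ in the scale $\kappa$.** Otherwise, let $Q$ be the nonzero homogeneous part of $M$ of lowest even degree, and let $L$ be its linear part. For odd $r$, the part of $M^r$ of lowest even degree is $rL^{r-1}Q$. By $(\ast)$, each of its monomials has an odd exponent. Summing over coordinatewise sign changes gives

$$\sum_{\varsigma\in\{\pm1\}^k}L(\varsigma x)^{2j}\,Q(\varsigma x)=0\qquad(j\ge0).$$

For generic $x$, the numbers $L(\varsigma x)^2$ are distinct except for the pairs $\pm\varsigma$, on which $Q$ also agrees. The Vandermonde determinant gives $Q(x)=0$, a contradiction.

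**Step 5: the score is odd and translation invariant.** Remain in the scale $\kappa$. The merger $M_3$ is constant along its flow, so

$$\sum_\alpha\partial_\alpha M_3(x)\,J(x_{\alpha+1},x_\alpha)=0.$$

The derivatives $\partial_\alpha M_3$ are even and equal $1/3$ at $0$. Suppose $J$ has a nonzero homogeneous part of even degree, and let $Q$ be the one of lowest degree $j$. Then

$$Q(x_2,x_1)+Q(x_3,x_2)+Q(x_1,x_3)=0.$$

Setting $x_3=0$ and using $Q(x,x)=0$ gives $Q(y,x)=c(y^j-x^j)$. But $J_1(x,x)=1$ forces $Q_1(x,x)=0$, so $c=0$. Thus $J(-y,-x)=-J(y,x)$ near $0$.

In this scale $\varphi''/\varphi'=J_{11}(x,x)$, which is odd. So $\varphi$ is an odd function of $\kappa$ near $0$, and all mergers are odd in the normal scale too. In that scale, we have shown

$$J(2\theta-y,2\theta-x)=-J(y,x).$$

By analyticity, this holds wherever both sides are defined. It holds for every $\theta$ in the nonempty open set $\{\beta\ne0\}$. Differentiating in $\theta$ gives $J_1+J_2=0$ on an open set, and hence everywhere. Therefore

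$$J(y,x)=\chi(y-x),$$

with $\chi$ odd, increasing and nonlinear.

In particular, $\beta$ is constant, so Steps 1–4 apply in every state. Also, the ring of two now conserves $x_1+x_2$, so $\kappa=\varphi$. We use the normal scale from here on.

**Step 6: $f_2$ is the midpoint.** For a score rule this is immediate. For a Bayesian heuristic we use the mediated mergers. Near $0$,

$$\sum_\alpha\partial_\alpha\widetilde M_k(x)\,\chi(g_k(x)-x_\alpha)=0.$$

The coefficients are positive and even, and $\chi$ is odd and strictly increasing. So this equation determines $g_k$, and shows that $g_k$ is odd. Since $g_k$ is symmetric, $g_k(v,-v,0,\dots,0)=0$.

Thus $f_{r+2}(v,-v,0,\dots,0)=0$ for each $r\ge1$ and small $v$. By analyticity, this holds whenever $\pm v$ are both actions. Equivalently,

$$\int(m(\vartheta)-m(0))\,\ell(v|\vartheta)\,\ell(-v|\vartheta)\,\ell(0|\vartheta)^r\,\nu(\vartheta)\,d\vartheta=0\qquad(r\ge1).$$

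The function $\ell(0|\cdot)$ is positive and attains its maximum at $0$. Lemma 3 extends the identity to $r=0$, so $f_2(v,-v)=0$. The state placed at $0$ was arbitrary, so $f_2(x,y)=(x+y)/2$.

**Step 7: the signals are symmetric.** We can now solve the star. Its relays are $Z(t)=2^{-t}Z(0)+y_t$, where $y_0=0$ and

$$y_{t+1}=\tfrac12(y_t+h(t)),\qquad h(t+1)=y_t+\delta_t.$$

Here $\delta_t$ is the deterministic root of $\mathbb E\chi(2^{-t}\mathbf s-\delta_t)=0$. It follows that $2y_t+h(t)=h(0)+\sum_{j<t}\delta_j$. The consensus is therefore $(h(0)+\delta)/3$, where $\delta=\sum_j\delta_j$. By Step 3, all odd moments of $\mathbf s+\delta$ vanish.

The function $\chi''/\chi'$ is odd and not identically zero, so it takes values $\pm\lambda$ with $\lambda>0$. If the action interval is unbounded above, Assumption 2 then gives $u_+''/u_+'\ge\lambda$ for all large actions. So $u_+$ grows at least exponentially. The same holds for $-u_-$ if the interval is unbounded below.

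Hence $\mathbf s$ has an exponential moment, and its law is determined by its moments. It is therefore symmetric about $-\delta$. This gives $\delta_t=-2^{-t}\delta$, and summing yields $\delta=-2\delta$. So $\delta=0$, and the signal is symmetric about the state. This completes the proof of Theorem 2.

**Step 8: the family is a location family.** Suppose that $\psi$ is the score of the true density. That density is positive on the action interval, and in each state it is symmetric about the state. The interval must therefore be $\mathbb R$.

Let $\Lambda(a,\theta)$ be the log density in the normal scale. Then $\Lambda(\theta+v,\theta)=\Lambda(\theta-v,\theta)$, and $\Lambda_2(\theta+v,\theta)$ is odd in $v$ by Step 5. Differentiating the identity in $v$ shows that $\Lambda_1(\theta+v,\theta)$ is odd in $v$. Differentiating it in $\theta$ shows that $(\Lambda_1+\Lambda_2)(\theta+v,\theta)$ is even in $v$. Hence $\Lambda_1+\Lambda_2=0$, and the density is $p(a-\theta)$ with $p$ even. This completes the proof of Theorem 1. $\square$

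## Appendix E: Proofs of the corollaries.

*Corollary 1.* Suppose the prior is neutral. Apply Lemma 3 with $L=\ell(a|\cdot)$, which is bounded because $\psi(a,a)=0$, and with $\sigma=(m-m(a))\nu$. It shows that $m(a)$ equals the prior mean of $m$ for every $a$. This is impossible, so Theorem 1 applies.

*Corollary 2.* In both cases of Theorem 1, $f_2$ is the midpoint in the relevant scale. The consensus on a directed ring is then the sample mean in that scale. In an exponential family, the variance of $\xi(\mathbf s)$ is the inverse Fisher information for its mean, so the central limit theorem gives efficiency.

In a symmetric location family, let $\chi=-p'/p$ and $\mathbf v=\mathbf s-\theta$. Integration by parts gives $\mathbb E[\mathbf v\chi(\mathbf v)]=1$. Efficiency requires $\mathbb E\mathbf v^2\,\mathbb E\chi(\mathbf v)^2=1$, which is equality in the Cauchy–Schwarz inequality. So $\chi$ is linear, and the family is Gaussian, hence exponential.

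*Corollary 3.* Maximum likelihood is the score rule of $\ell$. Case (i) of Theorem 2 holds exactly for exponential families, by the opening arguments of Appendices B and D. Case (ii) holds for symmetric location families, and only for them by Step 8. $\square$
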